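# Adaptive Sequential Learning from Panel Data: Near-Optimal Sample Sizes Under Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson, Bu and Veeravalli asked how many samples to draw at each of $T$ time steps so that the excess risk of a drifting, $m$-strongly convex learning problem stays below $\epsilon$ when the drift is unknown. The question is studied here for panel data, where an individual can be sampled at several times. The loss gradients are assumed to depend linearly on bounded features, as in least squares with bounded data.

A real-time procedure is constructed that meets the target at every step with no assumption on the drift. Its expected number of samples is $O(\Gamma/(m\epsilon))$, with an absolute constant, plus a term that for fixed $T$ grows as $\epsilon^{-1/2}$ up to logarithms. Here $\Gamma$ is a squared factorization norm determined by the covariance across time of one individual's features. For every covariance, Gaussian populations show that the leading term is optimal up to a constant, even against procedures that know the covariance and sample retrospectively. On classes defined by a bound on individual trajectories, both terms are minimax optimal, the second up to a logarithmic factor.

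When individuals change at a bounded but unknown rate $\rho$, the cost per step after start-up is of order $\rho/\epsilon+\epsilon^{-1/2}$ up to logarithms. With fresh samples, the same guarantee can cost order $1/\epsilon$ per step even when nothing changes.

## I. Introduction

A learner faces the risk minimization problems
$$
\min_{w\in\mathcal X}\ \big\{f_n(w)=\mathbb E_{z_n\sim p_n}[\ell(w,z_n)]\big\},\qquad n=1,\dots,T, \tag{1}
$$
with unknown distributions $p_n$ and minimizers $w_n^*$. At time $n$ it draws $K_n$ samples and must return a point $w_n$ with
$$
\mathbb E[f_n(w_n)]-f_n(w_n^*)\le\epsilon . \tag{2}
$$
The aim is to make $\sum_nK_n$ small without knowing how the problems change. Wilson, Bu and Veeravalli [1], building on [2], assume that $\|w_n^*-w_{n-1}^*\|\le\rho$, estimate $\rho$, and choose $K_n$ so that (2) holds in the limit of large $n$.

Their real-data experiment asks how many interviews would be needed to rerun the Panel Study of Income Dynamics. That survey follows the same people from year to year, whereas the model of [1] draws new people at every step. We analyze (1)–(2) when the learner may go back to earlier respondents. The cost is then governed by how individuals move relative to the population, through a quantity $\Gamma$ defined in Section II-B.

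Suppose that the risks are $m$-strongly convex and that the gradients are linear in features of norm at most $G$. Our main result, Theorem 2, is a procedure that satisfies (2) at every time for every such population. With one choice of its tuning parameter, it uses in expectation
$$
O\Big(\frac{\Gamma}{m\epsilon}\Big)+\tilde O\Big(\frac{T^{3/2}G}{\sqrt{m\epsilon}}\Big) \tag{3}
$$
samples, where $\tilde O$ hides logarithms. Theorem 3 gives a matching lower bound on the first term for Gaussian populations with any given covariance. Thus, to leading order in $\epsilon$, real-time operation and ignorance of the drift together cost only an absolute constant factor.

The second term in (3) improves to $\tilde O(T\sqrt{\gamma/(m\epsilon)})$ when the tuning parameter is $\gamma$ and the population is $\gamma$-regular in the sense of Section II-B. Theorem 4 shows that the resulting bound is minimax optimal on that class, up to the logarithm.

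Our sampling model differs from that of [1] in two ways. Individuals can be revisited, and the samples at time $n$ may be drawn in several adaptive stages.

### A. Related Work

With fresh samples, the tracking bounds of Cutler, Drusvyatskiy and Harchaoui [3] correspond to order $\rho\epsilon^{-3/2}$ samples per step for small known $\rho$. Mazzetto and Upfal [4] adapt a window length to unknown drift at a fixed sampling rate.

Reusing respondents is the subject of *rotation sampling*, developed by Patterson [5]; see [6, Ch. 12] and [7]. That theory gives best linear estimators for a given rotation pattern and known correlations.

*Multilevel Monte Carlo* methods are rate optimal for parametric integration over smoothness classes [8]. For a known covariance, the best multilevel linear unbiased design solves a convex program indexed by all subsets of the variables [9], [10]. These methods do not impose our real-time constraint, under which time-$n$ data can be collected only at time $n$.

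Several of our tools come from elsewhere.

- The quantity $\Gamma$ is used in differential privacy [11], and regularity is a bound on the max-norm of [12].
- The potential in Lemma 2 is that of full-matrix AdaGrad [13].
- Determinant arguments like Lemma 3 appear in the analysis of greedy reduced bases [14] and online row sampling [15].
- Testing a column against stored columns, and reading it in full only when the test fails, is the method of Krishnamurthy and Singh [16] for adaptive matrix completion.
- Our regression step is the randomized Kaczmarz iteration [17].

To our knowledge, no earlier real-time design is within a constant factor of optimal for arbitrary covariance, whether known or unknown.

### B. Paper Outline

Section II gives the assumptions and the procedures, first for known and then for unknown covariance. Section III proves the lower bounds. Section IV treats bounded change and stationary change.

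## II. Adaptive Sequential Learning from a Panel

### A. Assumptions

**A.1** The set $\mathcal X\subset\mathbb R^d$ is compact and convex. Each $f_n$ is $m$-strongly convex, and $\nabla f_n(w)=\mathbb E\nabla\ell(w,z_n)$.

**A.2** The gradient has the known form
$$\nabla\ell(w,z)=g_0(w)+A_w\Phi(z).$$
Here $g_0$ is bounded, $\Phi$ maps into a separable Hilbert space $\mathcal H$ with $\|\Phi\|\le G$, and $A_w:\mathcal H\to\mathbb R^d$ is linear with norm at most one.

**A.3** An *individual* is a trajectory $(z_1,\dots,z_T)$ drawn from an unknown law, the *population*, whose marginals are $p_1,\dots,p_T$. The learner has an unlimited list of independent individuals. One *sample* reveals $z_n$ for one individual and one time.

A *real-time* procedure samples only time-$n$ records at time $n$, and returns $w_n$ before time $n+1$. A *retrospective* procedure may sample in any order and answer at the end. Throughout, $c$ and $C$ denote positive absolute constants.

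*Remarks.* Penalized least squares with bounded data satisfies A.2 with $\Phi(x,y)=\sqrt2\,(D\,xx^\top,\,yx)$, where $D=\max_{w\in\mathcal X}\|w\|$. Logistic regression with bounded data also satisfies A.2. For it, take $\Phi(z)$ to be a multiple of the function $\nabla\ell(\cdot,z)$ in a Sobolev space of order above $d/2$. In that case $G$ depends on $d$.

Write $X_n=\Phi(z_n)$ and $\theta_n=\mathbb EX_n$. The learning problem reduces to finding estimates with
$$
\mathbb E\|\hat\theta_n-\theta_n\|^2\le\delta,\qquad n=1,\dots,T. \tag{4}
$$

**Lemma 1.** *Under A.1–A.2, estimates satisfying (4) with $\delta=m\epsilon/2$ yield points satisfying (2) without further samples.*

*Proof.* Let $\hat g(w)=g_0(w)+A_w\hat\theta_n$ and $\Delta=\|\hat\theta_n-\theta_n\|$. Then $\|\hat g-\nabla f_n\|\le\Delta$ on $\mathcal X$, so strong convexity gives
$$
\langle\hat g(w),w-w_n^*\rangle\ge f_n(w)-f_n(w_n^*)+\tfrac m4\|w-w_n^*\|^2-\Delta^2/m .
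$$
Run projected descent along $\hat g$ with step sizes $2/(mt)$. With $B=\sup\|\hat g\|$ and $D_t=\|w^{(t)}-w_n^*\|^2$,
$$
f_n(w^{(t)})-f_n(w_n^*)\le\frac{\Delta^2}m+\frac{m(t-1)}4D_t-\frac{mt}4D_{t+1}+\frac{B^2}{mt}.
$$
The average of the first $t$ iterates therefore has excess risk at most $\Delta^2/m+B^2(1+\log t)/(mt)$. Choose $t$ so that the last term is at most $\epsilon/2$. ∎

Conversely, consider the scalar loss
$$
\ell(w,z)=\tfrac m2w^2-wz,\qquad |z|\le G,\quad |w|\le G/m. \tag{5}
$$
Its excess risk is $(mw-\theta_n)^2/(2m)$. Lower bounds for (4) on bounded scalar populations, with $\delta=2m\epsilon$, are thus lower bounds for (2).

### B. Measuring the Change

For vectors $x_1,\dots,x_T$ in a Hilbert space, define
$$
\Gamma(x_1,\dots,x_T)=\min\Big\{\sum_k\|y_k\|^2:\ x_n=\sum_ku_{nk}y_k,\ \ \sum_ku_{nk}^2\le1\ \text{ for all }n\Big\},
$$
where the sums are finite. Equivalently,
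$$
\Gamma(x_1,\dots,x_T)=\min\{\operatorname{tr}J:\ J\succeq x_nx_n^\top\text{ for all }n\}. \tag{6}
$$
A representation gives the feasible operator $J=\sum_ky_ky_k^\top$, by Cauchy–Schwarz. In the other direction, the eigenvectors of a feasible $J$, scaled by the square roots of their eigenvalues, give a representation.

For a population, $\Gamma$ denotes this quantity for $x_n=X_n-\theta_n$ in $L^2$. It depends only on the covariance matrix
$$\Sigma_{sn}=\mathbb E\langle X_s-\theta_s,X_n-\theta_n\rangle,$$
and it is at most $\operatorname{tr}\Sigma$.

We also need a worst-case version. An interval $I$ of times is *$\gamma$-regular* if, almost surely,
$$
X_n=\nu_n+\sum_ku_{nk}Y_k\quad(n\in I),\qquad \sum_k\|Y_k\|^2\le\gamma . \tag{7}
$$
Here the offsets $\nu_n$ and the vectors $u_n=(u_{nk})_k$ are deterministic, $\|u_n\|\le1$, and the $Y_k$ are random elements of $\mathcal H$ attached to the individual. Taking $Y_n=X_n$ shows that every interval of at most $\gamma/G^2$ times is $\gamma$-regular. A population is $\gamma$-regular if $\{1,\dots,T\}$ is.

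Our designs use groups of $b$ individuals, where $b$ always ranges over powers of two. The next lemma divides an error budget among the group sizes without looking ahead.

Fix $v>0$ and set $\Lambda_0=0$. When $x_n$ arrives, put $\Lambda_n=\Lambda_{n-1}+\mu_nx_nx_n^\top$, where $\mu_n\ge0$ is the least number for which
$$v\Lambda_n^{1/2}\succeq x_nx_n^\top .$$
Such a number exists, because the square root is operator monotone and so $\|x_n\|^2/v^2$ suffices. Define the *allowances*
$$
a_{n,b}=\big\langle x_n,(I+\Lambda_n/b^2)^{-1}x_n\big\rangle . \tag{8}
$$

**Lemma 2.** *For every $n$:*

1. $\sum_b a_{n,b}/b\le3v$;
2. $\operatorname{tr}\Lambda_n^{1/2}\le2\,\Gamma(x_1,\dots,x_n)/v$;
3. $\sum_b b\log\det(I+\Lambda_n/b^2)\le2\pi\operatorname{tr}\Lambda_n^{1/2}$.

*Proof.* The defining condition says that $x_n$ lies in the range of $\Lambda_n$ and that $\langle x_n,\Lambda_n^{-1/2}x_n\rangle\le v$. For an eigenvalue $s>0$ of $\Lambda_n^{1/2}$,
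$$
\sum_b\frac b{b^2+s^2}\le\frac1s\sum_b\min\Big\{\frac bs,\frac sb\Big\}\le\frac3s .
$$
This gives part 1. Part 3 follows from
$$
\sum_bb\log(1+s^2/b^2)\le2\int_0^\infty\log(1+s^2/t^2)\,dt=2\pi s .
$$

For part 2, let $0<\mu<\mu_n$ and $\Lambda(\mu)=\Lambda_{n-1}+\mu x_nx_n^\top$. By minimality of $\mu_n$,
$$\frac{d}{d\mu}\operatorname{tr}\Lambda(\mu)^{1/2}=\tfrac12\langle x_n,\Lambda(\mu)^{-1/2}x_n\rangle>\frac v2.$$
Hence $\sum_{s\le n}\mu_s\le(2/v)\operatorname{tr}\Lambda_n^{1/2}$.

Now write an optimal representation as $x_s=Yu_s$, and let $U=\sum_{s\le n}\mu_su_su_s^\top$. Then $\operatorname{tr}\Lambda_n^{1/2}$ is the trace norm of $YU^{1/2}$, so
$$
\big(\operatorname{tr}\Lambda_n^{1/2}\big)^2\le\|Y\|_{\rm HS}^2\operatorname{tr}U\le\Gamma(x_1,\dots,x_n)\sum_{s\le n}\mu_s . \tag{9}
$$
The two inequalities give part 2. ∎

The next lemma bounds how often a group can exceed its allowance.

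**Lemma 3.** *Let $Q\succeq R\succ0$ be matrices. Suppose that each of $u_1,\dots,u_k$ has squared distance greater than $e\langle u_j,Ru_j\rangle$ from the span of its predecessors, in the norm defined by $Q$. Then $k\le\log(\det Q/\det R)$.*

*Proof.* Change coordinates so that $R=I$, and let $U$ have columns $u_j$. The columns are linearly independent. A Gram determinant is the product of the successive squared distances, so Hadamard's inequality gives
$$
e^k\det(U^\top U)\le e^k\prod_j\|u_j\|^2\le\det(U^\top QU)\le\det(U^\top U)\det Q .
$$
The last step uses eigenvalue interlacing and $Q\succeq I$. ∎

### C. Covariance Known

Suppose that the entries $\Sigma_{sn}$ with $s\le n$ are available at time $n$. Compute (8) for $x_n=X_n-\theta_n$, with $v=\delta/(3e)$. Let $K_n$ be the largest $b\ge2$ such that
$$
\operatorname{dist}^2\big(x_n,\operatorname{span}\{x_s:s<n,\ K_s\ge b\}\big)>e\,a_{n,b}, \tag{10}
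$$
and let $K_n=1$ if there is none. Since $a_{n,b}\to\|x_n\|^2$ as $b\to\infty$, $K_n$ is finite. At time $n$, sample the first $K_n$ individuals on the list.

**Theorem 1.** *For every population with finite covariance $\Sigma$, this rule admits real-time unbiased linear estimates satisfying (4), and*
$$\sum_{n\le T}K_n\le T+103\,\Gamma/\delta .$$

*Proof.* Fix $n$. Project $x_n$ onto $\operatorname{span}\{x_s:s\le n,\ K_s\ge b\}$, and let $r_b$ be the residual norm. Let $Z_b$ be the linear combination of the $X_s$ with the coefficients of this projection, taking $Z_b=X_n$ for $b\le K_n$. Then $Z_b=0$ for large $b$, and $r_b^2\le e\,a_{n,b}$ for every $b$.

Both $Z_b$ and $Z_{2b}$ are known for the first $b$ individuals. Using superscripts for individuals, set
$$
\hat\theta_n=\sum_{b\ge1}\frac1b\sum_{i\le b}\big(Z_b^i-Z_{2b}^i\big).
$$
The expectation telescopes to $\theta_n$. The spans are nested, so the centered differences $Z_b-Z_{2b}$ are orthogonal. Therefore
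$$
\mathbb E\|\hat\theta_n-\theta_n\|^2=\sum_{b\ge1}\frac{r_{2b}^2-r_b^2}b=\sum_{b\ge2}\frac{r_b^2}b\le3ev=\delta .
$$

For $b\ge2$, apply Lemma 3 to the vectors $x_n$ with $K_n=b$, taking $Q=I$ and $R=(I+\Lambda_T/b^2)^{-1}$. There are at most $\log\det(I+\Lambda_T/b^2)$ such times. Lemma 2 now gives
$$\sum_nK_n\le T+4\pi\Gamma/v=T+12\pi e\,\Gamma/\delta. \qquad ∎$$

### D. Covariance Unknown

Estimating the covariance raises two difficulties. Regression coefficients fitted on a small pilot sample can fail on rare individuals. On the other hand, a design fitted to the main sample becomes correlated with that sample's errors.

We therefore use the pilot only to compute allowances. Each group in the main sample then fits and checks its own regressions, treating its members symmetrically. The procedure has one tuning parameter, $\gamma\ge G^2$.

*Normalization.* One extra individual, the anchor, is sampled at every time. Subtract its features from everyone else's and divide by $2G$. Conditionally on the anchor, the new features are independent across individuals and have norm at most one. Their mean is $(\theta_n-X_n^0)/(2G)$, where the superscript $0$ denotes the anchor.

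A representation (7) becomes one without offsets, with $Y_k$ replaced by $(Y_k-Y_k^0)/(2G)$. After replacing $\delta$ by $\delta/(4G^2)$ and $\gamma$ by $\gamma/G^2$, we may thus describe and analyze the procedure with $\|X_n\|\le1$, $\gamma\ge1$ and $\nu_n=0$.

*Parameters.* Let $v=\delta/1200$, let $N$ be the least power of two with $N\ge1/v$, and let $L=\lceil\log_2(TN^2)\rceil$. Let $b_0$ be the least power of two with $b_0\ge L^{3/2}\sqrt{\gamma/v}$. Put
$$
\eta=vb_0,\qquad q=\lceil\gamma/\eta\rceil .
$$
If $b_0\ge N$, simply average $N$ samples at each time. Otherwise $\eta<1$, and we use a *pilot* of $b_0$ individuals and a separate *main panel* of $N$ individuals.

For each $b\in\{2b_0,4b_0,\dots,N\}$, *level $b$* works with the columns $\mathbf X_n=(X_n^i)_{i\le b}$ of the main panel. Columns carry the norm $\|p\|^2=b^{-1}\sum_i\|p_i\|^2$, and the same convention applies to the pilot. Each level has its own random coins and its own memory of columns, initially empty. It ignores the samples drawn by other levels.

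At time $n$ the procedure takes three steps.

**Step 1: allowances.** Sample the whole pilot and compute (8), with the pilot's column as $x_n$. If this would make $\operatorname{tr}\Lambda_n^{1/2}$ exceed $2\gamma/v$, *restart*: set $\Lambda_{n-1}=0$ and recompute. Put
$$
\tau_{n,b}=4e\,(a_{n,b}+\eta).
$$

**Step 2: imputation.** At level $b$, let $\Pi$ be the projection onto the span of the stored columns, and let $k$ be its rank. Let $E_i$ be the projection onto coordinate $i$, and let $h_i=\operatorname{tr}(\Pi E_i\Pi)$, so that $\sum_ih_i=k$. Make up to $L$ independent attempts of the following kind.

1. Start from $p=0$. If $k>0$, repeat the following $qL$ times: draw $i$ with probability $h_i/k$, sample $X_n^i$, and add $h_i^{-1}\Pi E_i(\mathbf X_n-p)$ to $p$.
2. Project each coordinate $p_i$ onto the unit ball.
3. Sample $qL$ indices $i\le b$ uniformly with replacement. Accept $p$ if the average of $\|X_n^i-p_i\|^2$ over them is at most $6\tau_{n,b}$.

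The output $p^b$ is the first accepted $p$. If no attempt is accepted, the level *refreshes*: it samples all of $\mathbf X_n$, outputs this column, and stores it. Whenever the memory reaches $q$ columns, it is emptied.

**Step 3: estimation.** Sample the first $b_0$ members of the main panel and return
$$
\hat\theta_n=\frac1{b_0}\sum_{i\le b_0}X_n^i+\sum_{b=2b_0}^N\Big(\frac1b\sum_{i\le b}p_i^b-\frac2b\sum_{i\le b/2}p_i^b\Big). \tag{11}
$$

We state the result in the original units.

**Theorem 2.** *Let $0<\delta\le G^2\le\gamma$ and $\lambda=\log(eTG^2/\delta)$. For every population with $\|X_n\|\le G$, this real-time procedure satisfies (4). Its expected number of samples is at most*
$$
C\,\frac W\delta+C\lambda^{3/2}\,T\sqrt{\frac\gamma\delta}, \tag{12}
$$
*where one may take*

- *$W=\Gamma$ if the population is $\gamma$-regular;*
- *$W=P\gamma$ if $\{1,\dots,T\}$ can be divided into $P$ intervals that are each $\gamma$-regular.*

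*Under A.1–A.3, the choice $\delta=m\epsilon/2$ gives (2) at every time. With $\gamma=TG^2$, the bound (3) holds for every population.*

*Proof.* We use the normalized units. If $b_0\ge N$, the error is at most $1/N\le\delta$ and the cost is at most $Tb_0$, apart from the anchor. Assume from now on that $b_0<N$.

*One attempt.* Condition on the pilot, all trajectories and the past. Write $\tau=\tau_{n,b}$ and $r=\|\mathbf X_n-\Pi\mathbf X_n\|$. During the first part of an attempt, let $D=p-\Pi\mathbf X_n$.

The increment of $p$ has mean $-D/k$. Since $\|\Pi E_i\|^2\le h_i$, its second moment is at most
$$
\frac1k\sum_i\|E_i(\mathbf X_n-p)\|^2=\frac{\|D\|^2+r^2}k .
$$
After one iteration, $\|D\|^2$ therefore has expectation at most $(1-1/k)\|D\|^2+r^2/k$. Initially $\|D\|\le1$, and $k\le q$. After $qL$ iterations,
$$
\mathbb E\|\mathbf X_n-p\|^2\le2r^2+e^{-L}\le2r^2+\tau .
$$
This also holds when $k=0$, and projecting the coordinates can only reduce the error. If $r^2\le\tau$, Markov's inequality shows that each attempt is accepted with probability at least $1/2$. Hence
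$$
\mathbb P(\text{refresh})\le2^{-L}\qquad\text{whenever } r^2\le\tau. \tag{13}
$$

The terms of the test average lie in $[0,4]$, and $q\tau\ge4e$. By the Chernoff bound, a candidate with $\|\mathbf X_n-p\|^2>12\tau$ is accepted with probability at most $\exp(-12\tau qL/32)\le e^{-4L}$. So, whatever the value of $r$,
$$
\mathbb E\|p^b-\mathbf X_n\|^2\le12\tau+4Le^{-4L}\le13\tau . \tag{14}
$$

*Accuracy.* Now condition only on the pilot. Let $\xi_i^b=p_i^b-X_n^i$ and
$$
\Delta_b=\frac1b\sum_{i\le b}\xi_i^b-\frac2b\sum_{i\le b/2}\xi_i^b .
$$
Telescoping in (11) gives
$$
\hat\theta_n-\theta_n=\Big(\frac1N\sum_{i\le N}X_n^i-\theta_n\Big)+\sum_b\Delta_b . \tag{15}
$$

Each level treats its members symmetrically and receives no information from the other levels. Permuting the first $b$ individuals therefore preserves the joint law of the trajectories and the outputs of all levels $b'\ge b$. Such a permutation leaves unchanged the first term of (15) and every $\Delta_{b'}$ with $b'>b$. The average of $\Delta_b$ over these permutations is zero. Thus the terms of (15) are orthogonal in $L^2$.

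The variance formula for sampling without replacement, together with (14), gives
$$\mathbb E\|\Delta_b\|^2\le\frac{13\tau_{n,b}}{b-1}\le\frac{26\tau_{n,b}}b.$$
By part 1 of Lemma 2,
$$
\mathbb E\|\hat\theta_n-\theta_n\|^2\le v+104e\,(3v+\eta/b_0)=(1+416e)v\le\delta .
$$
No regularity was used in this argument.

*Comparing the pilot with the main panel.* Fix a division into $P$ regular intervals. On one such interval $I$, take a representation (7). Restricting to the span of the $u_n$, we may assume that they have at most $|I|$ coordinates.

The random matrix $V=(\langle Y_k,Y_l\rangle)_{k,l}$ is positive semidefinite, with trace at most $\gamma$. Let $S$ be its mean. Let $S_0$ and $S_b$ be its averages over the pilot and over level $b$. The Gram matrices of the corresponding columns are $\langle u_s,S_0u_n\rangle$ and $\langle u_s,S_bu_n\rangle$.

We use the matrix Chernoff inequality [18] in the following form. Take $b$ independent positive semidefinite matrices of dimension $d'$, each with mean $I$ and norm at most $B$. Their average has all eigenvalues in $[1/2,2]$, except with probability at most $2d'e^{-b/(8B)}$.

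Apply this to $(S+\eta I)^{-1/2}(V+\eta I)(S+\eta I)^{-1/2}$, with $B=2\gamma/\eta$. Here $b_0/(8B)\ge L^3/16\ge L$. Outside an event of probability at most $2TLe^{-L}$, all intervals and all levels satisfy
$$
S_b\preceq4(S_0+\eta I). \tag{16}
$$

Call an outcome *good* if (16) holds and every refresh has $r^2>\tau_{n,b}$. By (13), the other outcomes have probability at most $3L/N^2$. Refreshes never cost more than $2NT$ in total, so those outcomes contribute at most $Tb_0$ to the expected cost.

*Counting refreshes.* Fix a good outcome. Consider refreshes of level $b$ that lie in one regular interval, with no emptying of the memory between them. In the seminorm defined by $S_b$, each of their vectors $u_n$ has squared distance greater than $\tau_{n,b}$ from the span of the earlier ones.

Apply Lemma 3 with $R=4\eta I$ and $Q=R+S_b$. The number of these refreshes is at most
$$\log\det\Big(I+\frac{S_b}{4\eta}\Big)\le\frac\gamma{4\eta}<q.$$
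So the memory is emptied at most once in each regular interval, and never in the first.

Similarly, the pilot's columns on a regular interval have $\Gamma$-value at most $\gamma$. By part 2 of Lemma 2, each regular interval contains at most one restart, and the first contains none.

Suppose in addition that no restart separates the refreshes under consideration. Let $\Lambda$ be the last value of $\Lambda_n$ before the next restart, or $\Lambda_T$ if there is none. Put $M=I+\Lambda/b^2$. Let $Y$ be the linear map sending $u$ to the pilot column $(\sum_ku_kY_k^i)_i$, so that $Y^\top Y=S_0$. Set
$$
Q=4(Y^\top Y+\eta I),\qquad R=4(Y^\top M^{-1}Y+\eta I).
$$
Then $Q\succeq R$, and $Q\succeq S_b$ by (16). Also $\tau_{n,b}\ge e\langle u_n,Ru_n\rangle$, because $\Lambda_n\preceq\Lambda$ and $\|u_n\|\le1$.

Work on a finite-dimensional space containing the ranges of $Y$ and $\Lambda$. Sylvester's determinant identity gives
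$$
\frac{\det Q}{\det R}=\det M\cdot\frac{\det(\eta I+YY^\top)}{\det(\eta M+YY^\top)}\le\det M .
$$
By Lemma 3, there are at most $\log\det(I+\Lambda/b^2)$ of these refreshes. Each costs $b$ samples.

If $P=1$, there is no restart and no emptying. Lemma 2 then bounds the total cost of refreshes by $4\pi\hat\Gamma/v$, where $\hat\Gamma$ is the $\Gamma$-value of the pilot's columns. The representation attaining $\Gamma$ holds almost surely, so it also represents those columns. Taking expectations over the pilot and the anchor gives $\mathbb E\hat\Gamma\le\Gamma/(2G^2)$, with $\Gamma$ in the original units.

For general $P$, a restart splits each interval into at most two parts. At each level, an emptying splits each part into at most two pieces. Since $\operatorname{tr}\Lambda^{1/2}\le2\gamma/v$, part 3 of Lemma 2 bounds the total cost of refreshes by $16\pi P\gamma/v$.

*Remaining samples.* At each time, the pilot and Step 3 use $2b_0$ samples. The attempts use at most $2qL^3\le4L^3\gamma/(vb_0)\le4b_0$. Since $L\le C\lambda$, adding these costs and returning to the original units gives (12). The last two claims follow from Lemma 1 and the fact that every population is $TG^2$-regular. ∎

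## III. Lower Bounds on the Number of Samples

All populations in this section are scalar. We first show that the leading term of Theorems 1 and 2 is needed for every covariance.

**Theorem 3.** *Let $\Sigma$ be any $T\times T$ covariance matrix.*

1. *A procedure, even a retrospective one, that satisfies (4) for all Gaussian populations with covariance $\Sigma$ has worst-case expected cost at least $\Gamma/\delta$ on them.*
2. *Clip the records of these populations to $[-G,G]$, where $G^2\ge4\max_n\Sigma_{nn}$. For the resulting bounded populations, the same statement holds with the bound $\Gamma/(4\delta)-T$, where $\Gamma$ is computed from $\Sigma$.*

*Proof.* We use the van Trees argument [19]. Choose $x_n\in\mathbb R^T$ with Gram matrix $\Sigma$. Let $X_n^i=\langle x_n,\beta+\zeta^i\rangle$ with independent $\zeta^i\sim\mathcal N(0,I)$. Give $\beta$ the prior $\mathcal N(0,\sigma^2I)$, and let $\bar K$ be the expected cost under this prior. We may assume that $\bar K$ is finite.

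When the $j$th sample requests $X_n^i$, orthogonalize $x_n$ against the vectors already requested for individual $i$. Normalize the result to a unit vector $g_j$, or put $g_j=0$ if it vanishes. The sample is equivalent to observing $\langle g_j,\beta\rangle+\varepsilon_j$, where $\varepsilon_j$ is standard normal given $\beta$ and the past.

The gradient in $\beta$ of the joint log density is
$$\mathcal S=-\beta/\sigma^2+\sum_j\varepsilon_jg_j.$$
Orthogonality of martingale increments gives $\mathbb E\,\mathcal S\mathcal S^\top=J+I/\sigma^2$, where $J=\mathbb E\sum_jg_jg_j^\top$ has trace at most $\bar K$.

Integrating by parts in $\beta$ for each fixed transcript gives $\mathbb E[(\hat\theta_n-\theta_n)\mathcal S]=\mathbb E\nabla_\beta\theta_n=x_n$. Both factors are square integrable, which justifies the order of integration. By Cauchy–Schwarz,
$$
\langle y,x_n\rangle^2\le\delta\,\langle y,(J+I/\sigma^2)y\rangle\qquad\text{for all }y. \tag{17}
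$$
Hence $\Gamma\le\delta(\bar K+T/\sigma^2)$ by (6). Letting $\sigma\to\infty$ proves part 1.

For part 2, take $\sigma=1$ and reveal the unclipped records to the procedure. Now $\mathbb E\nabla_\beta\theta_n=\mathbb P(|X_n|<G)\,x_n$, and this probability is at least $1/2$ by Chebyshev's inequality. So (17) holds with $4\delta$ in place of $\delta$. ∎

*Remark.* Real-time operation does cost a constant factor: the constant 103 in Theorem 1 cannot be replaced by one below 3. To see this, take $x_n=e_1+\dots+e_n$. In real time, a sample at time $t$ of an individual last sampled at time $s$ has $g_j=(x_t-x_s)/\sqrt{t-s}$, with $s=0$ and $x_0=0$ for a new individual.

Apply (17) to the samples drawn up to time $n$, with $y$ chosen so that $\langle y,x_s\rangle=\log\frac{n+1}{n+1-s}$ for $s\le n$. Then sum over $n$. Each sample contributes at most $\int_0^\infty\log^2(1+1/u)\,du=\pi^2/3$ to the terms involving $J$. Letting $\sigma\to\infty$, the cost is at least $(3-o(1))\,T\log^2T/(\pi^2\delta)$ as $T\to\infty$.

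On the other hand, let $\alpha_j=\binom{2j}j4^{-j}$. The partial-sum matrix is the square of the lower triangular matrix $(\alpha_{n-k})$. Hence $\Gamma\le T(\sum_{j<T}\alpha_j^2)^2\sim T\log^2T/\pi^2$.

The next theorem shows that the second term of (12), which is absent from Theorem 1, is needed when the covariance is unknown.

**Theorem 4.** *Let $\gamma\ge G^2\ge32\delta$. Suppose that a procedure, even a retrospective one, satisfies (4) for all $\gamma$-regular populations bounded by $G$. Then on one of them its expected cost is at least*
$$
c\,\min\Big\{\frac{TG^2}\delta,\ \ \frac\gamma\delta+T\sqrt{\frac\gamma\delta}\Big\}. \tag{18}
$$

*Proof.* Take $G=1$. We begin with a two-point bound. An estimate with mean squared error at most $\delta$ distinguishes fair signs from signs of mean $4\sqrt\delta$, with both error probabilities at most $1/4$. Each sign carries relative entropy at most $16\delta$. By the chain rule and data processing, the expected number of signs observed in the fair case is at least
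$$
\frac{\tfrac12\log3}{16\delta}\ge\frac1{32\delta}. \tag{19}
$$

Let the first $\min\{T,\lfloor\gamma\rfloor\}$ records be independent fair signs, and let the rest be zero. This population is $\gamma$-regular, and it remains so if one of the signs is biased. Applying (19) at each of these times gives a cost of at least $c\min\{T,\gamma\}/\delta$.

Next put
$$k=\Big\lfloor\min\Big\{\sqrt{\frac\gamma{2\delta}},\frac1{2\delta}\Big\}\Big\rfloor,\qquad \alpha=\sqrt{2k\delta}\le1.$$
Divide the population into $k$ equally likely types. Type $j$ has record $\alpha s_{nj}$ at time $n$, where $s_{nj}\in\{\pm1\}$. The choices $u_{nj}=s_{nj}/\sqrt k$ and $Y_j=\alpha\sqrt k\,\mathbf 1\{\text{type}=j\}$ show that the population is $\gamma$-regular.

Draw the $s_{nj}$ independently and uniformly, and reveal every individual's type. At least $k-K_n$ signs of time $n$ remain unobserved, and given the transcript they are independent and fair. Therefore
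$$
\delta\ge\frac{\alpha^2}{k^2}\,(k-\mathbb EK_n),
$$
which gives $\mathbb EK_n\ge k/2$. Some choice of signs thus costs at least $Tk/2$. The larger of our two bounds gives (18). ∎

A $\gamma$-regular population has $\Gamma\le\gamma$, and plain averaging costs $T\lceil G^2/\delta\rceil$. Theorems 2 and 4 therefore identify (18) as the minimax cost on this class, up to constants and a factor $\lambda^{3/2}$ on its last term.

## IV. Consequences for Machine Learning Applications

### A. Bounded Change

Suppose that $\|X_n-X_{n-1}\|\le m\rho_n$ almost surely. Then $\|\nabla f_n-\nabla f_{n-1}\|\le m\rho_n$ on $\mathcal X$, so $\|w_n^*-w_{n-1}^*\|\le\rho_n$. This is the drift condition of [1], imposed on individuals.

**Corollary 1.** *Assume A.1–A.3 and $m\epsilon\le G^2/64$. Run the procedure with $\gamma=4G^2$, which requires no knowledge of the $\rho_n$. It satisfies (2) for every population. Under the bound above, its expected cost is at most*
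$$
C\Big(\frac{G^2}{m\epsilon}+\frac G\epsilon\sum_{n=2}^T\rho_n+\lambda^{3/2}\frac{TG}{\sqrt{m\epsilon}}\Big). \tag{20}
$$

*Conversely, consider any procedure that satisfies (2) for the loss (5) on every population.*

1. *For each $0\le\rho\le G/m$, there is a population with $\rho_n=\rho$ on which its expected cost is at least a constant multiple of (20), with the factor $\lambda^{3/2}$ omitted.*
2. *If it never samples an individual twice, its expected cost is at least $cTG^2/(m\epsilon)$ on a population that does not change at all.*

*Proof.* Cut the time axis greedily into intervals whose internal increments $m\rho_n$ sum to at most $G$. There are at most $1+m\sum_n\rho_n/G$ intervals.

On one interval, write $X_n=\sum_{s\le n}D_s$, where the first $D_s$ is the initial value and the others are increments. Let $d_s$ be the corresponding bound on $\|D_s\|$, namely $G$ or $m\rho_s$, and let $A=\sum_sd_s\le2G$. Discard terms with $d_s=0$ and take
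$$u_{ns}=\sqrt{d_s/A}\;\mathbf 1\{s\le n\},\qquad Y_s=\sqrt{A/d_s}\,D_s .$$
Then $\sum_s\|Y_s\|^2\le A^2\le4G^2$. Theorem 2 gives (20).

For the converse, let $\delta=2m\epsilon$ and rescale the records so that $G=1$. The permitted step is then $\varrho=m\rho/G\le1$. Build trajectories from disjoint tents of height one and half-width $\lceil1/\varrho\rceil$, the first peaking at time 1. Multiply each tent by an independent fair sign. When $\varrho=0$, use a single constant sign. There are at least $\max\{1,T\varrho/4\}$ peaks, and (19) applies to the sign of each tent. This gives the first two terms.

For the third term, compare the zero population with one in which a fraction $4\sqrt\delta$ of individuals have $X_n=1$ at a single time $n$. The two transcripts must be at total variation distance at least $1/2$. A coupling bounds this distance by $4\sqrt\delta\,\mathbb EK_n$, with the expectation taken under the zero population. Hence $\mathbb EK_n\ge1/(8\sqrt\delta)$ for every $n$. The costlier of the two populations proves part 1.

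For part 2, give each individual one fair sign for all times, and compare with a population biased only at time $n$. Without revisits, only the samples at time $n$ distinguish the two. So (19) applies at every time. ∎

### B. Stationary Change

**Corollary 2.** *Let $\Sigma$ be the covariance of $T$ consecutive terms of a stationary sequence. Let $\varphi(t)\,dt/2\pi$ be the absolutely continuous part of its spectral measure. Then*
$$
\lim_{T\to\infty}\frac\Gamma T=\kappa:=\Big(\frac1{2\pi}\int_{-\pi}^\pi\sqrt{\varphi(t)}\,dt\Big)^2 .
$$
*For a fixed such population satisfying A.1–A.3, criterion (2) can be met at every time, without knowledge of $\varphi$, using a long-run average of at most $(C\kappa+o(1))/(m\epsilon)$ samples per step as $\epsilon\to0$. The means $\theta_n$ may vary arbitrarily.*

*Proof.* Inequality (9) holds for arbitrary nonnegative weights. With all weights equal to one, it gives $\Gamma\ge(\operatorname{tr}\Sigma^{1/2})^2/T$. Let $\mathcal T(g)$ be the $T\times T$ Toeplitz matrix with symbol $g$. Then $\Sigma\succeq\mathcal T(\varphi)\succeq\mathcal T(\sqrt\varphi)^2$, so $\Gamma\ge T\kappa$.

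For the upper bound, let $t_k=t_0+2\pi k/T$ for $0\le k<T$, and put
$$\hat x_k=T^{-1/2}\sum_nx_ne^{-it_kn},\qquad A=\sum_k\|\hat x_k\|.$$
Fourier inversion represents $x_n$ with coefficients $\sqrt{\|\hat x_k\|/A}\,(\cos t_kn,-\sin t_kn)$ on suitable multiples of the real and imaginary parts of $\hat x_k$. This gives $\Gamma\le A^2/T$.

Now $\|\hat x_k\|^2=\varphi_T(t_k)$, where $\varphi_T$ is the Fejér mean of the spectral measure. Averaging over $t_0$ gives
$$\frac\Gamma T\le\Big(\frac1{2\pi}\int\sqrt{\varphi_T}\Big)^2.$$
The Fejér means converge to $\varphi$ almost everywhere, and the functions $\sqrt{\varphi_T}$ are bounded in $L^2$. The right side therefore tends to $\kappa$.

Finally, run the procedure of Theorem 2 separately on consecutive blocks of $B=\lceil G/\sqrt\delta\rceil$ times, with $\gamma=BG^2$. The second term of (12) is then $o(1/\delta)$ per step. ∎

For example, unit variance and correlations $\phi^{|n-s|}$ give
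$$
\kappa\sim\frac2{\pi^2}(1-\phi)\log^2\frac1{1-\phi}\qquad(\phi\to1).
$$
This is Patterson's model. The classical optimally matched design, in which nobody returns after leaving the sample, needs order $\sqrt{1-\phi}/\delta$ samples per step [5], [6]. Our procedure needs order $(1-\phi)\log^2\frac1{1-\phi}\big/\delta$ as $\delta\to0$, without being told $\phi$ or the form of the correlation.

## V. Conclusion

For panel data with bounded features, a target excess risk can be met at every time without a model of the drift. To leading order in $\epsilon$, the cost is within an absolute constant of what is needed for Gaussian populations with the same covariance, even when that covariance is known. Not knowing the covariance adds a term of order $\epsilon^{-1/2}$, which we determined up to a logarithm on regular populations.

The constants were not optimized, and the logarithm in (12) may be unnecessary. The analysis does not cover attrition, unequal costs for first and repeated interviews, or losses outside A.2.
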